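# The Minimax Price of Incentivized Bandit Learning with Self-Reinforcing User Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-armed bandit (MAB) model of Zhou, Liu, Dong and Deng (2021), in which (i) users choose an arm with probability proportional to a feedback function $F$ of its accumulated reward; and (ii) the learning agent can influence them only by paying. Existing guarantees concern polynomial $F$ and become vacuous when the arms are close in quality. For a fixed number of arms, we determine the best worst-case regret over $T$ rounds with payment budget $B$, up to logarithmic factors in regret and budget. The result covers every $F$ that satisfies a superlinear growth condition, with no smoothness assumption and no upper limit on growth. It has two parts: (i) a policy, "Hold-and-Tip," that never evaluates $F$; and (ii) a matching lower bound for all policies, including those that know $F$ and vary their payments. For $F(x)=x^\alpha$ with $\alpha>1$, the minimax regret is $\tilde\Theta\big(T/B+\sqrt T\,(T/B)^{1/(2\alpha)}\big)$, and the minimax sum of regret and payment is $\tilde\Theta(T^{(\alpha+1)/(2\alpha+1)})$. This sum is not monotone in the strength of the feedback. It falls to $\tilde\Theta(\sqrt T)$ for $F(x)=x^{\ln x}$ and rises again to $\tilde\Theta(T^{2/3})$ for $F(x)=e^x$.

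## 1 Introduction

On an online marketplace, popularity feeds itself. If one of two similar products collects a few more good reviews in its first week, it attracts more buyers in the second, and it may soon take the whole market. The platform can counter this with coupons, but it faces a problem of timing. A coupon has the most influence when review counts are small, which is also when the platform knows least about the products.

Zhou et al. (2021) formulated this as an incentivized MAB problem in which users follow a nonlinear Pólya urn. For feedback $F(x)=\Theta(x^\alpha)$ with $\alpha>1$, they gave bounds of $O(\log T)$ on regret and payment for each fixed instance. They conjectured that more general nonlinear feedback can be handled, and they left time-varying incentives open.

Their policies pay in every round of exploration. When the best two arms differ by $\Delta$, the payment bound is of order $\Delta^{-2}\log T$, which exceeds the horizon for $\Delta\approx T^{-1/2}$. A platform that sets its budget before knowing $\Delta$ therefore still faces three basic questions:

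(a) What regret can be guaranteed on all instances with a given budget?

(b) How does the answer depend on the feedback, and does stronger reinforcement help or hurt?

(c) How much is gained by knowing the feedback or by varying payments over time?

We answer these questions under the incentive-strength condition of Zhou et al. Our contributions are as follows:

- We give an explicit function $\Psi(T,B)$ of the feedback that characterizes the minimax regret, up to logarithmic factors in regret and budget. One of its terms reflects the cost of *holding* competing arms level. The other reflects the cost of *tipping* users toward the winner.
- We propose the Hold-and-Tip policy, which attains this rate for all superlinear feedback functions at once, using fixed payments (Theorem 2). It also has $O(\log T)$ regret and payment on each fixed instance, which establishes the conjectured extension for this class.
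- We prove that no incentive scheme does better (Theorem 3). To our knowledge, this is the first worst-case lower bound for the model that accounts for the budget.
- We compute the rates for all power laws and for several faster families (Theorem 5). Intermediate reinforcement is the cheapest to steer.

## 2 Related Work

The closest work is Zhou et al. (2021), whose model we use. Zhou et al. (2022) extended it to delayed feedback. Shah et al. (2018) studied self-reinforcing arrivals when the agent chooses the arm directly. The idea of keeping accumulated rewards balanced during exploration is theirs, and the idea of subsidizing the winner until it sustains itself is from Zhou et al. (2021). We also use successive elimination (Even-Dar et al., 2006). The earlier analyses of self-reinforcing users fix the instance and let $T$ grow. We ask how little balancing and subsidy suffice in the worst case.

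Incentivized exploration has been studied with payments (Frazier et al., 2014; Wang and Huang, 2018) and with control of information (Kremer et al., 2014; Mansour et al., 2015). Users in those models respond to estimated quality, whereas ours respond to accumulated popularity. When observations themselves must be bought, $B$ observations give regret of order $T/\sqrt B$, and the total cost has order $T^{2/3}$ (Cesa-Bianchi et al., 2005; Seldin et al., 2014). Our results identify when unpaid users let the agent beat these rates.

For urns without control, the main tool is Rubin's exponential embedding (Davis, 1990). Oliveira (2008) identified the size of lead that decides the winner, and Oliveira (2009) studied how much the loser collects. Jiang et al. (2016) allowed unequal fitness, and Gottfried and Grosskinsky (2023) treated general feedback. We need corresponding estimates under adaptive interventions by an agent who does not know the fitnesses.

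Finally, the timing problem is familiar from the economics of lock-in (Arthur, 1989). David (1987) called it the blind giant's quandary, and Cowan (1991) studied technology choice as a bandit problem. Our lower bound quantifies this quandary for a planner with a limited budget.

## 3 System Model and Problem Statement

The arms are $A=\{1,\dots,m\}$ with $m\ge2$, and the horizon is $T\ge2$. Arm $a$ gives Bernoulli rewards with unknown mean $\mu_a\in[\mu_0,1]$, where $\mu_0\in(0,1/2]$ is fixed. One user arrives in each round and pulls one arm. The agent observes the arm and the reward. Let $T_a(t)$ and $S_a(t)$ be the numbers of pulls and unit rewards of arm $a$ up to time $t$. Fix a best arm $a^*$, with mean $\mu^*$, and put $\Delta_a=\mu^*-\mu_a$.

**1) Preference and Bias Modeling:** The *score* of arm $a$ is $x_a(t)=\theta_a+S_a(t)$. We take the biases $\theta_a$ to be positive integers and write $\theta=\max_a\theta_a$. Without an incentive, user $t$ pulls arm $a$ with probability
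$$\lambda_a(t)=\frac{F(x_a(t-1))}{\sum_{i\in A}F(x_i(t-1))},$$
where $F:\{1,2,\dots\}\to(0,\infty)$ is nondecreasing. Unless stated otherwise, we assume the following.

**Assumption 1 (Superlinear feedback).** There is an integer $K\ge2$ such that $F(Kx)\ge2K\,F(x)$ for all $x\ge1$.

This covers $F(x)=\Theta(x^\alpha)$ with $\alpha>1$, stretched exponentials, exponentials, and functions with long flat stretches and arbitrarily large jumps.

**2) Incentive Mechanism Modeling:** An offer of $b$ on arm $a$ changes the choice probabilities to
$$\hat\lambda_i(t)=\frac{\lambda_i(t)+G(b,t)\mathbf 1\{i=a\}}{1+G(b,t)}.$$
Equivalently, the user is *swayed* to arm $a$ with probability $g_t=G(b,t)/(1+G(b,t))$, and otherwise chooses according to $\lambda(t)$. The impact $G(b,t)$ may depend on the past. Zhou et al. require it to exceed one, and we assume $G(b,t)\ge G_0>1$. We normalize $b=1$ and write $B_t$ for the total payment up to time $t$.

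We consider two classes of policies:

- A *fixed-payment policy with budget $B$* makes at most $B$ offers on every sample path.
- A *flexible policy with budget $B$* knows $F$ and the biases. In each round it chooses an arm and any $g_t\in[0,1]$, and it pays only $g_t$. It must satisfy $\mathbb E[B_T]\le B$ on every instance.

A flexible policy can imitate a fixed-payment policy at no greater cost. Up to a constant factor in cost, it can also imitate any time-varying payments $b_t$ with $G(b_t,t)=O(b_t)$. Our upper bounds use the first class and our lower bounds hold for the second.

**3) Regret Modeling:** The expected regret is
$$\mathbb E[R_T]=\sum_a\Delta_a\mathbb E[T_a(T)]=\sum_a\frac{\Delta_a}{\mu_a}\mathbb E[S_a(T)].\tag{1}$$
The minimax regret and the minimax *net loss* are
$$R^*(T,B)=\inf_{\text{policies with budget }B}\ \sup_\mu\mathbb E[R_T],\qquad \mathcal L^*(T)=\inf_{\text{policies}}\ \sup_\mu\mathbb E[R_T+B_T].$$
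Our statements about them hold for either class. The positive constants $c,C$ may change from line to line and depend only on $m,\mu_0,G_0,K,\theta$. The notation $\tilde\Theta$ hides such constants and powers of $\ln T$.

## 4 Policy Designs and Performance Analysis

### 4.1 The Basic Idea

While the scores are level, users explore for free. The agent only has to correct deviations before they grow, and to break the tie once it has learned enough.

First consider holding. Over $\ell$ consecutive score levels on which $F$ varies by less than a factor of two, equally good arms drift apart by about $\sqrt\ell$. If the agent removes this gap each time $F$ doubles, it spends about $\sqrt\ell$ payments for $\ell$ samples.

Next consider tipping. An arm with score $k$ needs time proportional to $1/F(k)$ for its next reward, on a clock common to all arms. So $B$ payments at level $n$ buy a head start of at most about $B/F(n)$. If this is less than $N/F(N)$, the other arm keeps up until about level $N$. A gap of $1/\sqrt n$ cannot be detected before level $n$, so it then costs regret $N/\sqrt n$.

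**Definition 1 (Holding and tipping).** For $j\in\mathbb Z$, *band $j$* is the set of levels $k$ with $2^j\le F(k)<2^{j+1}$. Let $\ell_j(n)$ count the levels $k\le n$ in band $j$, and put
$$W(n)=\sum_j\sqrt{\ell_j(n)},\qquad n_B=\max\{n:W(n)\le B\}.$$
A pair of integers $1\le n\le N\le T$ is *$B$-stalled* if $B\,F(N)\le N\,F(n)$. For $1\le B\le T$, define
$$\Psi(T,B)=\frac{T}{\sqrt{n_B}}+\max\Big\{\frac N{\sqrt n}:(n,N)\text{ is }B\text{-stalled}\Big\}.\tag{2}$$
For other $B>0$, replace $B$ by the nearest point of $[1,T]$.

The function $W$ is nondecreasing, and $\sqrt n\le W(n)\le n$. The function $\Psi$ is nonincreasing in $B$. It is at least $\sqrt T$, because $(T,T)$ is stalled.

Both of our main proofs use the following comparison. Throughout, $\xi_k,\xi'_k$ are independent exponential variables of mean one.

**Lemma 1 (Race).** *Let $F$ be any nondecreasing feedback function. Fix any policy and arms $i\ne j$, and condition on the history at a stopping time $s$. Let $M\ge0$, $p<p'$ and $q<q'$ be integers with $x_i(s)+M\le p$ and $x_j(s)\ge q\ge1$. Consider the event that $x_i(T)\ge p'$, that $x_j(T)<q'$, and that at most $M$ users are swayed to $i$ after time $s$. Its conditional probability is at most*
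$$\mathbb P\Bigg(\sum_{k=p}^{p'-1}\frac{\xi_k}{\mu_iF(k)}<\sum_{k=q}^{q'-1}\frac{\xi'_k}{\mu_jF(k)}\Bigg).$$

*Proof Sketch of Lemma 1.* Credit all $M$ interventions to arm $i$ in advance. The displayed probability, evaluated at the credited scores, is then a supermartingale. Appendix A gives the proof. ∎

**Remark 1.** Without incentives, this is Rubin's embedding. The lemma adds that adaptive timing cannot make $M$ interventions worth more than an immediate lead of $M$.

### 4.2 The Hold-and-Tip Policy

The policy divides time into *slots* of $w$ rounds and maintains a set $U$ of active arms. The *top* is $\bar x=\max_{a\in U}x_a$. The *deficit* of an active arm $a$ is $\bar x-x_a$, and the *spread* is the largest deficit.

Let $\nu=(G_0-1)/(4G_0)$. To *push* arm $a$ is to play a slot with an offer in every round. Each offer is on $a$ with probability $1-\nu$, and otherwise on a uniformly random arm of $U$. Let $\hat\mu_a=S_a/T_a$ and $\rho_a=\sqrt{\ln T/T_a}$, with $\hat\mu_a=0$ and $\rho_a=\infty$ for an arm not yet pulled.

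> **Policy 1: Hold-and-Tip**
>
> Given $T$, the budget $B$ and the slot length $w$:
>
> **Initialization:** Set $U=A$, push each arm once, and set the mode to *repair*. Then repeat Step 1, followed by Step 2 or Step 3.
>
> **1) Test:** Let $V=\{a\in U:\hat\mu_a+\rho_a<\max_{i\in U}(\hat\mu_i-\rho_i)\}$.
>
> **2) Holding, if $V=\emptyset$:** If the mode is *repair* and the spread is at most $w$, switch to *rest* and record $x^\circ=\bar x$. If the mode is *rest* and the spread exceeds $3w+\sqrt{w(\bar x-x^\circ)}$, switch to *repair*. Now play one slot. In rest mode, offer nothing. In repair mode, push the highest-scoring active arm whose deficit exceeds $w$.
>
> **3) Tipping, if $V\ne\emptyset$:** Set $d=\min\{\bar x,\lceil B/w+\sqrt{w\bar x}\,\rceil\}$, and then remove $V$ from $U$. For each $a\in U$ in turn, push $a$ until $x_a\ge d+\max_{e\in V}x_e$. Set the mode to *repair*.
>
> **Stopping:** If a push would exceed the budget, make no further tests or offers.

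**Theorem 2 (Hold-and-Tip).** *There are constants $\kappa,C$ such that the following holds for every integer $w\ge\kappa\ln T$ and every $1\le B\le T$. Policy 1 pays at most $B$, and on every instance*
$$\mathbb E[R_T]\le C\sqrt w\;\Psi\Big(T,\frac{B}{Cw}\Big).$$
*If in addition $\Delta_{\min}=\min_{a\ne a^*}\Delta_a>0$ and $B\ge Cw^2/\Delta_{\min}^2$, then*
$$\mathbb E[R_T]\le C\sum_{a\ne a^*}\frac{w}{\Delta_a},\qquad \mathbb E[B_T]\le\frac{Cw}{\Delta_{\min}^2}.$$

**Remark 2.** With $w=\lceil\kappa\ln T\rceil$, the second statement gives logarithmic regret and payment for every $F$ satisfying Assumption 1. With $w=\lceil\ln^2T\rceil$, the theorem applies for all large $T$, and the policy needs no information about $F$ or $\mu_0$.

*Proof Sketch of Theorem 2.* With high probability, a rest switches to repair only after the scores cross a band boundary. The spreads at these switches therefore sum to $O(\sqrt w\,W(\bar x))$. A weighted sum of deficits decreases in every repair slot, apart from $O(W(\bar x+w))$ slots near levels where $F$ changes. Thus the budget lasts until the active arms are as close to optimal as the first term of (2) requires. Lemma 1 shows that each removed arm stops collecting rewards by the level given in the second term. Appendix B gives the proof. ∎

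### 4.3 Optimality Among All Incentive Schemes

**Theorem 3 (Lower bound).** *There are constants $c,C$, depending only on $K$ and $\theta$, such that every flexible policy with budget $B\ge1$ satisfies*
$$\sup_\mu\mathbb E[R_T]\ge c\,\Psi(T,CB).$$

*Proof Sketch of Theorem 3.* Let one of two arms be better by $c/\sqrt n$. With constant probability, the better arm is not ahead when level $n$ is first reached. If $(n,N)$ is stalled, Lemma 1 shows that the worse arm then reaches level $N/2$ with constant probability.

For the holding term, we follow the difference between the two arms on their common clock. Its random fluctuation in each band must later be cancelled by payments, or else remain in the final score gap. A geometrically weighted sum of these constraints shows that keeping the arms close up to level $n$ costs $\Omega(W(n))$. With a smaller budget, a gap too large to buy back opens before the arms can be told apart. Appendix C gives the proof. ∎

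**Corollary 4 (Minimax price).** *Let $\Phi(T)=\inf_{1\le B\le T}\{B+\Psi(T,B)\}$. For $1\le B\le T$,*
$$c\,\Psi(T,CB)\le R^*(T,B)\le C\sqrt{\ln T}\;\Psi\Big(T,\frac B{C\ln T}\Big).$$
*Moreover, $c\,\Phi(T)\le\mathcal L^*(T)\le C\,\Phi(T)\ln T$ and $\sqrt T\le\Phi(T)\le CT^{2/3}$.*

**Remark 3.** At a given budget, knowledge of $F$ and time-varying payments are worth at most logarithmic factors in regret and budget. Our bound on net loss uses $F$ only to choose the budget.

## 5 Comparisons between Feedback Functions

We now evaluate the rates. We also include linear and sublinear powers, which fall outside Assumption 1 and are treated separately in Appendix D.

**Theorem 5 (Rates).** *For $1\le B\le T$, the following rates hold up to powers of $\ln T$ and constants that may also depend on $F$.*

| Feedback $F(x)$ | Minimax regret $R^*(T,B)$ | Net loss $\mathcal L^*(T)$ |
|---|---|---|
| $x^\alpha$, $0<\alpha<1$ | $T$, for $B\le cT$ | $T$ |
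| $x$ | $T/\sqrt B$ | $T^{2/3}$ |
| $\Theta(x^\alpha)$, $\alpha>1$ | $T/B+\sqrt T\,(T/B)^{1/(2\alpha)}$ | $T^{(\alpha+1)/(2\alpha+1)}$ |
| $x^{\ln x}$ | $\sqrt T+T/B$ | $\sqrt T$ |
| $\exp(x^\beta)$, $0<\beta\le1$ | $\sqrt T+T/B^{1/(1+\beta)}$ | $T^{(1+\beta)/(2+\beta)}$ |
| $\exp(2^{\lfloor\log_2x\rfloor})$ | $\sqrt T+T/B$ | $\sqrt T$ |

**Remark 4.** For $\alpha>1$, the trade-off changes regime at $B=T^{(\alpha-1)/(2\alpha-1)}$. Holding is the bottleneck below this budget, and tipping is the bottleneck above it. The classical regret $\tilde O(\sqrt T)$ requires nearly linear payment for every power law.

**Remark 5.** Weak feedback makes users slow to abandon a loser, and strong feedback makes a tie expensive to maintain. This explains why the net loss first falls and then rises. The last row describes users with feedback $e^x$ who see scores rounded down to a power of two. Within this model, such rounding lowers the net loss from $T^{2/3}$ to $\sqrt T$.

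## 6 Conclusion

We characterized the worst-case trade-off between regret and payment under superlinear self-reinforcing preferences, and showed that one policy attains it up to logarithmic factors. Our upper-bound constants grow rapidly with $m$, and the sharp dependence on the number of arms remains open. So do the exact logarithmic factors, and the upper bound for borderline feedback such as $x\ln^2(1+x)$.

---

# Supplementary Material

Write $L=\ln T$, $H(x,y)=\sum_{x\le k<y}1/F(k)$ and $H(x)=H(x,\infty)$. Assumption 1 implies
$$H(x)\le2H(x,Kx)\le\frac{2Kx}{F(x)},\tag{3}$$
$$H(x,y)\le2\Big(Kx\sum_{x\le k<y}F(k)^{-2}\Big)^{1/2},\tag{4}$$
$$\frac{F(N)}N\ge\frac{2^i}{K}\cdot\frac{F(n)}n\qquad\text{if }N\ge K^in,\ i\ge0.\tag{5}$$
Grouping levels $K$ at a time gives $H(Kx,Ky)\le H(x,y)/2$, and summing the geometric series gives (3). For $y\le Kx$, (4) follows from Cauchy–Schwarz. For larger $y$, apply (3) first. For (5), iterate Assumption 1 up to the largest $i$ with $K^in\le N$.

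## A Proof of Lemma 1

Fix $p',q'$, and let $h(p,q)$ be the probability displayed in the lemma, with empty sums equal to zero. It is nondecreasing in $p$ and nonincreasing in $q$. It equals one if $p\ge p'$ and $q<q'$. For $p<p'$ and $q<q'$, condition on which of the two leading exponential terms is smaller. Memorylessness gives
$$\mu_iF(p)[h(p+1,q)-h(p,q)]+\mu_jF(q)[h(p,q+1)-h(p,q)]=0.\tag{6}$$

Let $p_t$ be $p$ plus the number of rewards of arm $i$ from unswayed users in $(s,t]$, and let $q_t=x_j(t)$. Stop when $p_t\ge p'$, when $q_t\ge q'$, when more than $M$ users have been swayed to $i$ since $s$, or at time $T$. Before stopping, $p_t\ge x_i(t)$.

Put $z=(1-g_{t+1})/\sum_aF(x_a(t))$. In the next round, $p_t$ increases with probability at most $z\mu_iF(p_t)$, and $q_t$ increases with probability at least $z\mu_jF(q_t)$. By (6), the stopped process $h(p_t,q_t)$ is a nonnegative supermartingale. It starts at a value at most $h(p,q)$, and it ends at one on the event in the lemma. ∎

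## B Proof of Theorem 2

In this appendix, $c$ and $C$ do not depend on $w$ or $\kappa$. We choose $\kappa$ last, so in particular we may assume $w\ge\theta$. Put
$$\gamma=\frac{G_0-1}{4(G_0+1)},\quad c_1=\frac{\nu\mu_0}{4m},\quad c_2=\gamma\mu_0,\quad\omega=\frac{c_2}4,\quad\eta=\min\Big\{c_1,\frac{c_2}{m+1},\frac{\omega^{m+1}}4\Big\}.$$
Let $\tilde B=B/(C_3w)$ for a large constant $C_3\ge\max\{m,4K\}$. If $\tilde B<1$, then $\Psi(T,\tilde B)\ge T$ and the regret bound is trivial. So assume $\tilde B\ge1$. The initialization then fits within both the budget and the horizon.

Let $\mathcal G$ be the event that the following hold.

- **(G1)** We have $|\hat\mu_a-\mu_a|\le\rho_a$ for all arms at all times.
- **(G2)** In each completed slot, each arm's number of rewards is within $\eta w$ of the sum of its conditional reward probabilities.
- **(G3)** If no offer is made in $(s,t]$, and arms $i\ne j$ together collect $r$ rewards in that interval, then
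$$\frac{H(x_i(s),x_i(t))}{\mu_i}-\frac{H(x_j(s),x_j(t))}{\mu_j}\le\frac{\sqrt{6rL}}{\mu_0\min\{F(x_i(s)),F(x_j(s))\}}.$$

By the Hoeffding and Azuma inequalities, (G1) and (G2) fail with probability at most $C/T$. For (G3), fix $i,j,s$. Let $X_t$ be the left side multiplied by the denominator on the right, stopped just before the next offer. This is a martingale with increments in $[-1,1]$, which vanish unless $i$ or $j$ is rewarded. If $r_t$ counts those rewards, then $\exp(uX_t-u^2r_t/2)$ is a supermartingale. Taking $u=\sqrt{6L/r}$, the maximal inequality bounds the failure probability for a given $r$ by $T^{-3}$. A union bound gives $\mathbb P(\mathcal G^c)\le C/T$.

Quantities "at a test" are evaluated before any removal. The top is nondecreasing from one test to the next, since a completed tip lifts an active arm above the removed arms. We use the following three lemmas, which are proved below.

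**Lemma 6 (Tests and tips).** *On $\mathcal G$, arm $a^*$ is never removed. At a test at time $t$ with top $\bar x$ and spread $\sigma$:*

1. *$\sigma\le B_t+5w+\sqrt{w\bar x}$ and $w\le B_t\le C\bar x$.*
2. *Every arm that passes the test has $\Delta_a\le C\sqrt{L/\bar x}\le\eta$.*
3. *In every later completed push, the pushed arm gains at least $c_2w$ more than all other arms together.*
4. *A tip following this test lasts at most $C(\sigma+d+w)\le C\bar x$ rounds.*
5. *Every arm present at the test has $\Delta_a\le C\sqrt{w/\bar x}$.*

**Lemma 7 (Rests).** *On $\mathcal G$, the spreads at all switches from rest to repair in Step 2 with top at most $n$ sum to at most $12\sqrt w\,W(n)$.*

**Lemma 8 (Repairs).** *On $\mathcal G$, the completed repair slots can be classified as smooth or rough so that the following hold.*

1. *A run of such slots, uninterrupted by a rest or a tip, lasts at most $C(\sigma+kw)$ rounds if it starts with spread $\sigma$ and contains $k$ rough slots.*
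2. *At most $CW(n+w)$ rough slots start with top at most $n$.*

**Step 1: Payment.** Work on $\mathcal G$. Fix a test with top $\bar x$, and put $\Xi=wW(\bar x+w)+B/w$. We claim that the payment through the slot or tip following this test is at most $C\Xi$.

The tips divide the time after initialization into at most $m$ holding stages. At every test so far, $\sigma\le B_t+6\Xi$, and every tip has $d\le2\Xi$. Suppose a stage starts with payment $P$ already made. Each of its repair runs starts either at the beginning of the stage or at a switch from rest. By Lemmas 7 and 8, the stage costs at most $C(P+\Xi)$. By Lemma 6(4), the following tip also costs at most $C(P+\Xi)$. The first stage starts with $P=mw\le m\Xi$, so the claim follows after at most $m$ iterations.

If the budget runs out after this test, then $B-w\le C\Xi$. For large $\kappa$, we can absorb the term $CB/w$ and obtain $W(\bar x+w)\ge B/(Cw)>\tilde B$. Since $w\le C\bar x$, this gives
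$$\bar x\ge c\,n_{\tilde B}.\tag{7}$$

**Step 2: Arms present at the last test.** These arms have $\Delta_a\le C\sqrt{w/\bar x}$. If the budget runs out, (7) gives
$$\Delta_aS_a(T)\le C\sqrt w\;T/\sqrt{n_{\tilde B}}.$$
Otherwise the horizon ends within $C\bar x$ rounds of the test. Then $S_a(T)\le\min\{C\bar x,T\}$, so $\Delta_aS_a(T)\le C\sqrt{wT}$.

**Step 3: Arms removed earlier.** Suppose arm $e$ is removed at a test with top $\bar x$. Let $s$ be the stopping time at which the turn of $a^*$ in this tip ends, and put $q=x_{a^*}(s)$. Then $x_e(s)\le q-d$, and no later offer is on $e$. Let $N\ge q$ be the least integer such that
$$d\,F(N)\ge4K\,N\,F(q).\tag{8}$$
It exists by (5).

Apply Lemma 1 with $i=e$, $j=a^*$, $M=0$, $p=q-d$, $p'=N$ and $q'=T+\theta+1$. Put $v_k=F(q)/F(k)$. Since $\mu_e\le\mu^*$, and $v_k\ge1$ for $k<q$, the conditional probability that $x_e(T)\ge N$ is at most $\mathbb P(X<0)$, where
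$$X=\sum_{k=q-d}^{q-1}\xi_k+\sum_{k=q}^{N-1}v_k\xi_k-\sum_{k\ge q}v_k\xi'_k.$$
By (3) and (8), $\mathbb E[X]=d-F(q)H(N)\ge d/2$. The coefficients have absolute value at most one, and their squares sum to at most $d+4Kq\le5Kq$. Also $\mathbb E[e^{u(\xi-1)}]\le e^{u^2}$ for $|u|\le1/2$. Chernoff's bound with $u=d/(20Kq)$ therefore gives
$$\mathbb P(X<0)\le\exp\big(-d^2/(80Kq)\big).$$

On $\mathcal G$ we have $q\le C\bar x$ and $w\le C\bar x$, so $d^2\ge\min\{\bar x^2,w\bar x\}\ge cwq$. The condition $d^2\ge cwq$ is determined at time $s$. Hence the probability that $\mathcal G$ holds, this turn is completed, and $x_e(T)\ge N$ is at most $e^{-cw}\le1/T$. We discard these events for all $e$.

Now $S_e(T)\le N'=\min\{N-1,T\}$ and $\Delta_e\le C\sqrt{w/q}$. There are two cases.

- If $d=\bar x$, then $d\ge cq$, so (5) gives $N\le Cq$. In this case, and also whenever $N'\le q$, we have $N'/\sqrt q\le C\sqrt{N'}\le C\sqrt T$.
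- Otherwise $d\ge B/w$ and $q<N'<N$. Then (8) fails at $N'$, so $(q,N')$ is $\tilde B$-stalled.

In both cases $\Delta_eS_e(T)\le C\sqrt w\,\Psi(T,\tilde B)$. The discarded events and $\mathcal G^c$ contribute at most $C$ to (1). This proves the first statement.

**Step 4: A fixed instance.** On $\mathcal G$, every test at which a suboptimal arm is present has $\bar x\le Cw/\Delta_{\min}^2$. After initialization, offers follow only such tests. By Lemma 6(1) and 6(4), the total payment is at most $Cw/\Delta_{\min}^2$.

Under the stated condition on $B$, the budget therefore never runs out, and every tip has $d=\bar x$. Steps 2 and 3 give $S_a(T)\le C\bar x\le Cw/\Delta_a^2$ for $a\ne a^*$, where $\bar x$ is the top at the last test at which $a$ is present. The exceptional events add at most $C$ to the expected regret and payment. ∎

### B.1 Proof of Lemma 6

By (G1), arm $a^*$ passes every test.

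(1) The initial spread is at most $\theta\le w$. At the end of any earlier rest slot, the spread was at most $4w+\sqrt{w\bar x}$. Each paid round increases the spread by at most one, and removals do not increase it. This gives the bound on $\sigma$.

In each round of a push, every active arm is rewarded with probability at least $\nu\mu_0/(2m)$. By (G2), every arm still active has $S_a\ge c_1B_t$. Thus $w\le B_t\le\bar x/c_1$.

(2) Part (1) and $\sqrt{w\bar x}\le(w+\bar x)/2$ give $\bar x\le2x_a+2B_t+11w\le CS_a$ for every active arm. Hence $\rho_a\le C\sqrt{L/\bar x}$. An arm that passes has $\Delta_a\le2\rho_a+2\rho_{a^*}\le C\sqrt{L/\bar x}$. Since $\bar x\ge c_1w$, this is at most $\eta$ for large $\kappa$.

(3) A user is swayed to the pushed arm $a$ with probability at least $(1-\nu)G_0/(1+G_0)=1/2+\gamma$. So the reward probability of $a$ exceeds that of all other arms together by at least
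$$(1/2+\gamma)\mu_a-(1/2-\gamma)\mu^*\ge2c_2-\eta.$$
Now apply (G2) and $(m+1)\eta\le c_2$.

(4) If an arm's turn begins $u$ rounds into the tip, it trails the removed arms by at most $\sigma+u$. By (3), its turn lasts at most $(\sigma+u+d)/c_2+w$ rounds. Iterate over the at most $m$ turns, and use $\sigma,d\le\bar x$ and $w\le C\bar x$.

(5) At the first test, $\bar x\le Cw$ and the claim is trivial. An arm present at a later test passed the previous one. By (1) and (4), the top grows by at most a constant factor between tests, so (2) applies. ∎

### B.2 Proof of Lemma 7

Consider a rest that starts at time $s$ with top $x^\circ$. Suppose it switches to repair at time $t$ with top $x^\circ+\ell$ and spread $\sigma$. All active scores lie in $[x^\circ-w,x^\circ+\ell]$ during the rest. Hence $3w<\sigma\le w+\ell$, so $\ell>2w$. The threshold was not exceeded one slot earlier, so
$$\sigma\le4w+\sqrt{w\ell}\le4\sqrt{w\ell}.\tag{9}$$

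We claim that the levels in $[x^\circ-w,x^\circ+\ell]$ do not all lie in one band. Suppose instead that $f\le F<2f$ on them. Let $i$ and $j$ be the highest and lowest active arms at time $t$, and write $H_a=H(x_a(s),x_a(t))$. Their scores differed by at most $w$ at time $s$, so
$$H_i-H_j\ge(\sigma/2-w)/f.$$
The two arms collected at most $3\ell$ rewards. Lemma 6(2) gives $|\mu_i-\mu_j|\le C\sqrt{L/\ell}$. With (G3), we obtain
$$H_i-H_j=\mu_i\Big(\frac{H_i}{\mu_i}-\frac{H_j}{\mu_j}\Big)+\Big(\frac{\mu_i}{\mu_j}-1\Big)H_j\le\frac{C\sqrt{\ell L}}f.$$
For large $\kappa$, this gives $\sigma\le2w+\sqrt{w\ell}$, which contradicts the switching rule.

The intervals $J=(x^\circ,x^\circ+\ell]$ of different rests are disjoint. A band meets at most three of them. Indeed, if it met four, it would contain the second and third and all levels between them. The second has length above $2w$, so the claim would fail for the third. Therefore
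$$\sum_J\sqrt{|J|}\le\sum_J\sum_j\sqrt{|J\cap\text{band }j|}\le3W(n).$$
Combining this with (9) proves the lemma. ∎

### B.3 Proof of Lemma 8

At the start of a repair slot, call the active arms with deficit at most $w$ the *pack*. Call the slot *smooth* if the gains of any two pack arms differ by at most $4\eta w$, and *rough* otherwise.

(1) Sort the deficits as $d_1\le d_2\le\cdots$ and put $\Lambda=\sum_r\omega^rd_r$. Then $\Lambda$ is nonnegative and at most the spread. The sorted order minimizes this weighted sum. So we may bound the increase of $\Lambda$ over a slot while keeping the order fixed.

Suppose the pack has $r$ arms. The pushed arm can be given rank $r+1\le m$. No arm outside the pack can reach the old top within one slot, so the new top is attained in the pack.

In a smooth slot, each pack deficit therefore grows by at most $4\eta w$. The deficit of the pushed arm falls by at least $c_2w=4\omega w$, by Lemma 6(3). Every other deficit grows by at most $w$. The change in $\Lambda$ is thus at most
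$$4\eta w-4\omega^{r+2}w+2\omega^{r+2}w\le-\omega^{m+1}w.$$
In a rough slot, $\Lambda$ grows by at most $w$. Summing over the run proves (1).

(2) Call $k\ge2$ a *breakpoint* if $\lfloor\log_{1+\eta}F(k)\rfloor>\lfloor\log_{1+\eta}F(k-1)\rfloor$. Each band contains at most $C$ breakpoints. Hence there are at most $CW(n+w)$ breakpoints up to level $n+w$.

During a slot with initial top $\bar x$, all pack scores lie in $[\bar x-w,\bar x+w]$. Suppose this interval has no breakpoint. Then the preference rates of pack arms differ by at most $\eta$, as do their means. They also receive offers with equal probability. Their reward probabilities therefore differ by at most $2\eta$, and the slot is smooth by (G2).

So each rough slot has a breakpoint $k$ in this interval. Some pack arm gains more than $4\eta w$ in that slot, while its score stays in $[k-2w,k+2w]$. Scores never decrease, so each breakpoint accounts for at most $m/\eta$ rough slots. ∎

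## C Proof of Theorem 3

We use two published facts.

**Fact 1** (Auer et al., 2002, proof of Theorem 5.1). Every randomized algorithm that chooses among $m\ge2$ arms directly has expected regret at least $c\sqrt T$ on some Bernoulli instance with means in $[1/2,3/4]$.

**Fact 2** (Lovász and Vempala, 2007, Lemma 5.5). A log-concave probability density on $\mathbb R$ with variance $v$ is bounded by $1/\sqrt v$.

Fact 1 applies here, because the policy and the users together form such an algorithm.

Let $\mathbb P_0$ be the law when all means equal $1/2$. Let $\mathbb P_1$ be the law when the mean of arm 1 is raised to $1/2+\Delta$. Put $M=\lceil100B\rceil+\theta$. On every instance, the number $Y$ of swayed users satisfies $\mathbb E[Y]\le B$, so $\mathbb P(Y>M)\le0.01$. For an even integer $N\ge800$, define
$$h(z,d)=\mathbb P\Bigg(\sum_{k=z+d}^{N-1}\frac{\xi_k}{F(k)}<(1+2\Delta)\sum_{k=z}^{N/2-1}\frac{\xi'_k}{F(k)}\Bigg).$$
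The following lemmas are proved below. Lemmas 9 and 10(b) do not need Assumption 1.

**Lemma 9 (Wrong leader).** *Let $n>\theta$, $4n\le N\le T/8$, $0\le d\le N/2$ and $\Delta\le1/(100\sqrt n)$. Let $\tau\le T$ be a stopping time with $x_1(\tau),x_2(\tau)\le n$. Suppose an event $\Omega$, determined at time $\tau$, has $\mathbb P_0(\Omega)\ge0.45$, and that on $\Omega\cap\{\tau<T\}$,*
$$x_1(\tau)+M\le x_2(\tau)+d\qquad\text{and}\qquad h(x_2(\tau),d)\le0.6.$$
*Then $\mathbb E_1[R_T]\ge\Delta N/40$.*

**Lemma 10 (Close race).** *Let $z\le N/4$, $d\le N/2$ and $\varepsilon=10^{-4}/\sqrt K$. Then $h(z,d)\le0.6$ under either of the following conditions:*

*(a) $\Delta\le\varepsilon/\sqrt z$ and $400\,d\,F(N)\le N\,F(z)$;*

*(b) $2\Delta H(z,N)+H(z,z+d)\le N/(400F(N))$.*

**Lemma 11 (Cost of holding).** *Let $n>\theta$. Let $\tau$ be the first time that $\max\{x_1,x_2\}=n$ or $|x_1-x_2|=M$, or $T$ if neither occurs. There is a constant $C_4\ge1$ such that, if $W(n)>C_4M$, then*
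$$\mathbb P_0\big(\max\{x_1(\tau),x_2(\tau)\}=n\big)<0.1.$$

We have $n_B\ge\lfloor B\rfloor$. By (5), every $B$-stalled pair has $n\ge B/K$. Hence
$$\Psi(T,B)\le CT/\sqrt B\qquad(1\le B\le T).\tag{10}$$
Choose $B'=CB$ large enough that $B'\ge\max\{6400,C_4\}\,M$. If $B'>T$, then Fact 1 and (10) prove the theorem. Otherwise, we treat the two terms of $\Psi(T,B')$ separately.

**The tipping term.** Let $(n_0,N_0)$ be $B'$-stalled. Put $n=n_0+\theta$ and $N=2\lfloor N_0/16\rfloor$. If $N<\max\{800,4n\}$, then $N_0\le Cn_0$. In that case $N_0/\sqrt{n_0}\le C\sqrt T$, and Fact 1 suffices.

Otherwise $N\ge N_0/16$, so
$$400MF(N)\le400MN_0F(n)/B'\le NF(n).$$
In particular, $M\le N/400$. Let $\tau$ be the first time that $\max\{x_1,x_2\}=n$, or $T$ if this does not occur. After exchanging arms 1 and 2 if necessary, the event $\Omega=\{x_1(\tau)\le x_2(\tau)\}$ has $\mathbb P_0(\Omega)\ge1/2$. On $\Omega\cap\{\tau<T\}$, we have $x_2(\tau)=n$. Lemmas 9 and 10(a), with $d=M$ and $\Delta=\varepsilon/\sqrt n$, give regret at least $cN_0/\sqrt{n_0}$.

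**The holding term.** Put $n=n_{B'}+1$ and $N=2\lfloor T/16\rfloor$. Then $n\ge W(n)>C_4M>\theta$. If $N<\max\{800,4n\}$, Fact 1 again suffices.

Otherwise take $\tau$ from Lemma 11. After exchanging the two arms if necessary, the event $\Omega=\{x_1(\tau)\le x_2(\tau)<n\}$ has $\mathbb P_0(\Omega)\ge0.45$. On $\Omega\cap\{\tau<T\}$, we have $x_1(\tau)+M=x_2(\tau)$. Lemmas 9 and 10(a), with $d=0$ and $\Delta=\varepsilon/\sqrt n$, give regret at least $cT/\sqrt{n_{B'}}$. ∎

### C.1 Proof of Lemma 9

Optional stopping gives $\mathbb E_0[T_1(\tau)]=2\mathbb E_0[S_1(\tau)]\le2n$. By the chain rule, the Kullback–Leibler divergence between the laws of the history at $\tau$ is at most
$$2n\cdot\mathrm{kl}(1/2,1/2+\Delta)\le8n\Delta^2.$$
Pinsker's inequality gives $\mathbb P_1(\Omega)\ge0.43$.

Let $\Omega'=\{x_1(T)<N\text{ or }x_2(T)\ge N/2\}$. This event holds whenever $\tau=T$. On $\Omega\cap\{\tau<T\}$, apply Lemma 1 with $i=1$, $j=2$, $p=x_2(\tau)+d$, $q=x_2(\tau)$, $p'=N$ and $q'=N/2$. The conditional probability that $\Omega'$ fails and $Y\le M$ is at most $0.6$. Thus
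$$\mathbb P_1(\Omega')\ge0.43\cdot0.4-0.01>0.16.$$

If $x_2(T)\ge N/2$, then arm 2 was pulled at least $N/4$ times. If $x_1(T)<N$, then either $T_1(T)\le T/2$, or the first $\lceil T/2\rceil$ pulls of arm 1 gave fewer than $T/8$ rewards. The latter has probability at most $e^{-T/16}<0.01$. So with probability at least $0.1$, suboptimal arms are pulled at least $N/4$ times. Each such pull costs $\Delta$. ∎

### C.2 Proof of Lemma 10

The event defining $h(z,d)$ is $X+X_3<X_1+X_2$, where
$$X=\sum_{k=z}^{N/2-1}\frac{\xi_k-\xi'_k}{F(k)},\qquad X_1=2\Delta\sum_{k=z}^{N/2-1}\frac{\xi'_k}{F(k)},$$
$$X_2=\sum_{k=z}^{z+d-1}\frac{\xi_k}{F(k)},\qquad X_3=\sum_{k=N/2}^{N-1}\frac{\xi_k}{F(k)}.$$
Put $u=N/(4F(N))$. Chebyshev's inequality for a sum of $N/2$ unit exponentials gives $\mathbb P(X_3<u)\le8/N\le0.01$.

(a) Markov's inequality gives $\mathbb P(X_2>u)\le0.01$. Let $v$ be the variance of $X$. By (4), $\mathbb E[X_1]\le3\cdot10^{-4}\sqrt v$, so $\mathbb P(X_1>0.03\sqrt v)\le0.01$. The density of $X$ is symmetric. It is also log-concave, being a convolution of log-concave densities. Fact 2 gives $\mathbb P(X<0.03\sqrt v)\le0.53$. A union bound yields $h(z,d)\le0.56$.

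(b) Markov's inequality gives $\mathbb P(X_1+X_2>u)\le0.01$, and $\mathbb P(X<0)=1/2$. Hence $h(z,d)\le0.52$. ∎

### C.3 Proof of Lemma 11

All probabilities here are under $\mathbb P_0$. Suppose that $\Omega_n=\{\max\{x_1(\tau),x_2(\tau)\}=n\}$ has probability at least $0.1$. We show that $W(n)\le CM$.

Put $y_t=\min\{x_1(t),x_2(t)\}$ and $D_t=H(x_2(t))-H(x_1(t))$. A reward of arm 1 raises $D$ by $1/F(x_1)$, and a reward of arm 2 lowers it by $1/F(x_2)$. Let $Q_t$ be the sum of those increments of $D$ that come from unswayed users. The two means are equal, so $Q$ is a martingale. A swayed user at time $t$ changes $D$ by at most $1/F(y_{t-1})$. Also $|D_\tau|\le M/F(y_\tau)$.

For $j\in\mathbb Z$, define
$$Z_j=\frac{M\,\mathbf 1\{F(y_\tau)\ge2^j\}}{F(y_\tau)}+\sum_{\substack{t\le\tau\\ \text{user }t\text{ swayed}}}\frac{\mathbf 1\{F(y_{t-1})\ge2^j\}}{F(y_{t-1})}.$$
Since $\sum_{j:\,2^j\le f}2^j\le2f$ for every $f>0$,
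$$\sum_j2^j\,\mathbb E[Z_j]\le2(M+\mathbb E[Y])\le4M.\tag{11}$$

Let $I_j$ be the part of band $j$ in $[\theta,n-M)$. We claim that
$$2^j\,\mathbb E[Z_j]\ge c\sqrt{|I_j|}.\tag{12}$$
At most $2M$ levels up to $n$ lie outside the sets $I_j$. Thus (11) and (12) give $W(n)\le2M+\sum_j\sqrt{|I_j|}\le CM$, as required.

To prove (12), assume $\ell=|I_j|\ge1$. Let $s$ be the first time that $y_t=\min I_j$, or $\tau$ if that comes earlier. Put $X=Q_\tau-Q_s$. If $y_s<\min I_j$, then $X=0$. If $y_s=\min I_j$, then $|D_s+X|\le Z_j$. Given the history at $s$, the variable $X$ has mean zero, so $|D_s|$ is at most the conditional expectation of $|D_s+X|$. Consequently
$$\mathbb E|X|\le2\,\mathbb E[Z_j].\tag{13}$$

On $\Omega_n$, we have $y_\tau\ge n-M$. An arm with score $\min I_j$ at time $s$ therefore collects one reward at each level of $I_j$ during $(s,\tau]$. One of the following two cases has probability at least $0.05$.

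*Case 1: $\Omega_n$ holds and at least half of these rewards come from swayed users.* Each such reward contributes at least $1/2$ to $2^jZ_j$. Hence $2^j\mathbb E[Z_j]\ge\ell/80$, which gives (12).

*Case 2: $\Omega_n$ holds and at least half come from unswayed users.* The martingale $2^j(Q_t-Q_s)$, for $s\le t\le\tau$, has increments of absolute value at most one. In this case, its sum of squared increments reaches $\ell/8$. Stop it when this first happens, or at $\tau$, and call the stopped value $X'$. Then $\mathbb E[X'^2]\ge\ell/160$. The stopped sum of squares is at most $2\ell$, so Burkholder's inequality gives $\mathbb E[X'^4]\le C\ell^2$. By Jensen's and Hölder's inequalities,
$$2^j\,\mathbb E|X|\ge\mathbb E|X'|\ge\frac{(\mathbb E[X'^2])^{3/2}}{(\mathbb E[X'^4])^{1/2}}\ge c\sqrt\ell.$$
Together with (13), this gives (12). ∎

## D Proofs of Corollary 4 and Theorem 5

### D.1 Proof of Corollary 4

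The bounds on $R^*$ are Theorems 2 and 3, with $w=\lceil\kappa\ln T\rceil$.

A policy with worst-case net loss $\mathcal L$ has $\mathcal L\ge c\sqrt T$ by Fact 1. It has budget $B=\max\{1,\mathcal L\}\le C\mathcal L$ in expectation. Theorem 3 then gives $\mathcal L\ge c\,(CB+\Psi(T,CB))\ge c\,\Phi(T)$.

Conversely, take $B$ that nearly attains $\Phi(T)$ and run Policy 1 with budget $CwB$. If this exceeds $T$, make no offers instead. In either case, the net loss is at most $Cw\,\Phi(T)$. The bounds on $\Phi$ follow from $\Psi\ge\sqrt T$ and from (10) at $B=T^{2/3}$. ∎

### D.2 Proof of Theorem 5 for superlinear feedback

The last four rows satisfy Assumption 1 for a large enough $K$. By Corollary 4, it suffices to evaluate $\Psi$.

*Powers with $\alpha>1$.* We have $\ell_j(n)\le C2^{j/\alpha}$, and only bands with $2^j\le Cn^\alpha$ occur. So $W(n)=\Theta(\sqrt n)$ and $n_B=\Theta(B^2)$. A stalled pair has $n\ge c(BN^{\alpha-1})^{1/\alpha}$, and hence
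$$N/\sqrt n\le CT^{(\alpha+1)/(2\alpha)}B^{-1/(2\alpha)}.$$
This order is attained at $N=T$ and $n=\min\{T,\lceil CT(B/T)^{1/\alpha}\rceil\}$.

*The last three rows.* In each of these, $F(N)>N\,F(\lceil N/4\rceil)$ for all large $N$. Stalled pairs therefore have $N\le Cn$, and the tipping term is $\Theta(\sqrt T)$. It remains to compute $W$.

- For $x^{\ln x}$, the first $n$ levels meet $O(\ln^2(n+1))$ bands. Cauchy–Schwarz gives $\sqrt n\le W(n)\le C\sqrt n\ln(n+1)$.
- For $\exp(x^\beta)$, the first $n$ levels meet $O(n^\beta)$ bands, each in $O(n^{1-\beta})$ levels. Cauchy–Schwarz and $W(n)\ge n/\sqrt{\max_j\ell_j(n)}$ give $W(n)=\Theta(n^{(1+\beta)/2})$.
- The rounded function is constant on dyadic intervals, so $W(n)=\Theta(\sqrt n)$. ∎

### D.3 Proof of Theorem 5 for $F(x)=x^\alpha$ with $\alpha\le1$

We may assume that $T$ is large.

*Lower bounds.* Use the stopping time and event from the tipping argument in Appendix C, with $N=2\lfloor T/16\rfloor$ and $d=M$. Apply Lemma 10(b) in place of Lemma 10(a).

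For $\alpha<1$, take $n=\theta+1$. Then
$$2\Delta H(n,N)+H(n,n+M)\le\frac{2\Delta N^{1-\alpha}+M^{1-\alpha}}{1-\alpha}.$$
Condition (b) holds when $\Delta$ is a small constant and $B\le cT$. Lemma 9 gives regret $\Omega(T)$, and making no offers gives regret at most $T$.

For $\alpha=1$, take $n=800M+\lceil L^2\rceil$ and $\Delta=1/(1600\sqrt n)$. If $4n\le N$, condition (b) holds because $2\Delta L+M/n\le1/400$. Lemma 9 then gives regret at least $cT/\sqrt{B+L^2}$. If $4n>N$, Fact 1 gives the same bound.

*Upper bound for $\alpha=1$.* Take $B$ to be an integer. In each of the first $B$ rounds, make an offer on a uniformly random active arm. After each such round, remove the arms that fail the test of Policy 1. Make no later offers.

Let $\mathcal G_t$ be the event that (G1) holds up to time $t$, and that $S_a(u)\ge cu$ whenever $CL\le u\le t$ and $a$ is active in round $u$. For suitable constants, Azuma's inequality gives $\mathbb P(\mathcal G_B^c)\le C/T$.

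Fix a suboptimal arm $e$, and put $n=\lceil C'L/\Delta_e^2\rceil$ for a large constant $C'$. If $n>B$, this arm contributes at most $T\Delta_e\le CT\sqrt{L/B}$ to the regret. Otherwise, on $\mathcal G_n$, all arms with mean at most $\mu_e$ are removed by time $n$. Let $y$ be their total score and $v$ the total score of the other arms. On $\mathcal G_n$, we have $y(n)\le Cn$ and $v(n)\ge\max\{2,cn\}$. In each later round with sway probability $g$,
$$\mathbb P(y\text{ increases})\le\mu_e\frac{(1-g)y}{y+v},\qquad\mathbb P(v\text{ increases})\ge\mu_e\Big(g+\frac{(1-g)v}{y+v}\Big).$$
Direct substitution shows that $y/(v-1)$ is a supermartingale from time $n$ on.

Let $\psi(v)=\prod_{k=1}^{v-1}(1-\frac1{2k})=\Theta(v^{-1/2})$. The drift of $y\psi(v)$ is at most
$$\frac{\mu_ey\psi(v)}{2v}\Big(\frac{(1-g)v}{y+v}-g\Big),$$
which is nonpositive up to time $B$ because $g>1/2$. On $\mathcal G_B$, we have $v(B)\ge cB$. Therefore
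$$\mathbb E[y(T);\mathcal G_B]\le CT\,\mathbb E\Big[\frac{y(B)}{v(B)-1};\mathcal G_B\Big]\le\frac{CT}{\sqrt B}\,\mathbb E\big[y(B)\psi(v(B));\mathcal G_n\big]\le CT\sqrt{\frac nB}.$$
Multiplying by $\Delta_e$ and summing in (1) gives $\mathbb E[R_T]\le CT\sqrt{L/B}$.

The net losses in the first two rows follow by optimizing over $B$, as in Appendix D.1. ∎
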